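\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Formula for the Sample Threshold of Misspecified Phase Retrieval and Single Index Models with Arbitrary Generative Priors}
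\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Gaussian measurements are needed for phase retrieval with an unknown link function when the signal is drawn from an arbitrary prior and no initial vector is given. Let $\tau(s)$ be a suitable moment of the overlap between the signal and a posterior sample in Gaussian denoising at signal-to-noise ratio $s$. For links of order $\ell$, with $\ell=2$ corresponding to phase retrieval, we show that the number of samples needed to reach squared correlation $t$ is governed by
\[
m^*(t)=\max\Big\{\tau(0)^{-\ell},\ \sup_{s:\,\tau(s)<t}s\,\tau(s)^{-(\ell-1)}\Big\}.
\]
A two-step algorithm with access to the denoising posterior attains $m^*(t)$ up to logarithmic factors. For every prior, low-degree polynomial estimators need as many samples, up to such factors, once a small fraction of the labels is random. The first step uses only samples from the generative model. It removes the initialization assumption from the projected power method, and it yields a general law: if a low-degree polynomial denoises the prior at signal-to-noise ratio $s$, then about $s^\ell$ measurements suffice for recovery. In this sense, the quadratic cost of sparse phase retrieval is the worst possible over all priors.
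\end{abstract}

\section{Introduction}

In compressed sensing, a $k$-sparse vector $\bx\in\R^n$ can be recovered efficiently from about $k\log n$ linear Gaussian measurements. In phase retrieval (PR), the signs of the measurements are lost, and the known noise-tolerant efficient methods need about $k^2\log n$ of them. Both problems are instances of the \emph{single index model (SIM)}
\begin{equation}\label{eq:sim}
y=f(\ba^T\bx),\qquad \ba\sim\calN(\mathbf 0,\bI_n),\qquad \|\bx\|=1,
\end{equation}
where the link $f$ is unknown and possibly random. Misspecified phase retrieval (MPR) is the case in which one assumes only that $\mathrm{Cov}[y,(\ba^T\bx)^2]\neq0$ \cite{neykov,yang}.

It has been hoped that replacing sparsity by a generative prior \cite{bora} would avoid the quadratic cost. Liu, Wang and Liu \cite{source} showed that about $k\log L$ samples suffice for MPR with an $L$-Lipschitz generative model of latent dimension $k$. Their result assumes a projection onto the range of the model, and an initial vector that has constant correlation with $\bx$. For sparse signals, however, the quadratic cost comes entirely from finding such a vector. The underlying question therefore remains: \emph{for a given prior, how many samples does it take to get started, and which property of the prior decides this?}

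In this paper, we answer this question for every prior, in terms of the Gaussian denoising problem for that prior.

\subsection{Related Work}

\textbf{PR and SIM without generative priors}: Damian et al.\ \cite{damian} identified the generative exponent $\ell$ of a link and showed that about $n^{\ell/2}$ samples are sufficient, and necessary for statistical query and low-degree methods. Chen et al.\ \cite{chen} obtained the threshold $k^\ell$ for $k$-sparse signals with $k\ll\sqrt n$. Both thresholds are special cases of our formula.

\textbf{PR and SIM with generative priors}: The guarantees for general Lipschitz models concern either global optimizers of non-convex problems \cite{lgs} or iterations from an informative initial vector \cite{gpca,source}. Finding that vector is left open in \cite{gpca}. For networks with random weights, global guarantees are proved in \cite{hand}, and message passing is analyzed in \cite{aubin}. We make no assumption on the architecture or the weights.

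\textbf{Low-degree lower bounds}: For \emph{testing}, it is well known that the overlap of two independent draws from the prior governs low-degree and statistical query hardness \cite{kwb,fp,gfp}. Our term $\tau(0)^{-\ell}$ is a version of this testing threshold. Estimation can be harder, and its low-degree theory began with \cite{sw}. Tsirkas, Wang and Zadik \cite{twz} relate low-degree estimation in Gaussian additive models to overlap quantiles. Their hardness result assumes that the prior has non-negative low-order cumulants. For the spiked Wigner model with i.i.d.\ coordinates, the low-degree error equals that of approximate message passing \cite{mw,li,fjsw}. These results are sharp in the constants, whereas ours lose logarithmic factors but hold for all priors and all $\ell$. Li \cite{li} also uses an auxiliary Gaussian channel, as a conditioning variable in a cumulant expansion. We use the channel to simulate the estimator itself.

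\subsection{Contributions}

\begin{itemize}
\item We give a two-step algorithm that reaches squared correlation $\Omega(t)$ from about $m^*(t)$ samples, for every prior and without knowing the link (Theorem~\ref{thm:upper}). Its first step draws samples from the prior, and its second step draws samples from the denoising posterior.
\item We prove a matching lower bound for low-degree estimators, again for every prior (Theorem~\ref{thm:lower}). It applies to links with a small fraction of random labels, which a method for the misspecified problem must be able to handle.
\item In the setting of \cite{source}, we obtain the same statistical rate without an initial vector, using only forward passes of the generative model and four projections (Corollary~\ref{cor:proj}).
\item We show that low-degree denoising at signal-to-noise ratio (SNR) $s$ implies recovery from about $s^\ell$ measurements (Corollary~\ref{cor:power}). This needs neither projections nor posterior samples.
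\end{itemize}

\section{Problem Formulation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Sph$ for the unit sphere, with $n\ge2$. For tensors $F$ and $T$, the tensor $F[T]$ is obtained by contracting $T$ with the corresponding number of modes of $F$. The letter $\bg$ denotes a standard Gaussian vector. Let $h_j$ be the orthonormal Hermite polynomials, and let $H_j(\ba)$ be the symmetric tensor with $\langle H_j(\ba),\bw^{\otimes j}\rangle=h_j(\ba^T\bw)$ for $\bw\in\Sph$. We write $\E_{\bx}$ for expectation with the signal held fixed, and $(m)_p=m(m-1)\cdots(m-p+1)$. The positive constants $C,c$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameters $\ell$ and $\nu_0$ below.

\subsection{Setup}

We adopt the following settings.
\begin{itemize}
\item The signal $\bx$ is drawn from an arbitrary probability measure $\pi$ on $\Sph$. For example, $\pi$ may be the output distribution of a normalized generative model.
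\item Given $\bx$, we observe i.i.d.\ samples $(\ba_i,y_i)$ from \eqref{eq:sim}. For a fixed integer $\ell\ge2$ and a fixed $\nu_0>0$, the link satisfies
\begin{equation}\label{eq:link}
\E[y^4]\le1,\qquad |\nu|\ge\nu_0,\quad\text{where }\nu:=\E[y\,h_\ell(\ba^T\bx)].
\end{equation}
Nothing else about $f$ is known. For $\ell=2$, this is MPR with a normalized fourth moment. One may first replace $y$ by any transformation of it.
\item The \emph{denoising problem at SNR $s\ge0$} is to estimate $\bx$ from $\bz=\sqrt s\,\bx+\bg$. Its posterior is $\pi_{s,\bz}(\mathrm d\bu)\propto\exp(\sqrt s\,\bz^T\bu)\,\pi(\mathrm d\bu)$. An ideal diffusion model samples from this distribution when its reverse process is started at an intermediate noise level.
\end{itemize}

We fix an even integer $d\ge6$, which measures computational effort, and a fraction $\delta\in[e^{-d},1/2]$ of signals that may be neglected.

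\begin{definition}\label{def:tau}
Let $\bx\sim\pi$, $\bz=\sqrt s\,\bx+\bg$ and $\bx'\sim\pi_{s,\bz}$. For measurable $A\subseteq\Sph$, set
\[
\tau(s;A)=\Big(\E\big[\one_A(\bx)\one_A(\bx')(\bx^T\bx')^d\big]\Big)^{1/d},\qquad \tau(s)=\inf_{\pi(A)\ge\delta}\tau(s;A).
\]
For $t\in(0,1]$, with the convention $\sup\emptyset=0$, set
\begin{equation}\label{eq:mstar}
m^*(t)=\max\Big\{\frac1{\tau(0)^{\ell}},\ \sup_{s:\,\tau(s)<t}\frac{s}{\tau(s)^{\ell-1}}\Big\}.
\end{equation}
\end{definition}

The infimum over $A$ prevents an easy component of a mixture from hiding a hard one. It can be dropped for symmetric priors (Proposition~\ref{prop:se}). Since $\bx$ and $\bx'$ are i.i.d.\ given $\bz$, we have
\begin{equation}\label{eq:replica}
\E\big[\one_A(\bx)\one_A(\bx')(\bx^T\bx')^j\big]=\E\big\|\E[\one_A(\bx)\bx^{\otimes j}\mid\bz]\big\|^2\qquad(j\ge1).
\end{equation}
By Jensen's inequality, $\tau$ is non-decreasing in $s$. Pairing the tensor in \eqref{eq:replica} with $\bI_n^{\otimes d/2}$ gives $\tau(0)\ge\delta^{2/d}n^{-1/2}>0$.

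\section{Algorithm}\label{sec:algo}

The formula \eqref{eq:mstar} reflects two operations. First, a power iteration from a vector with squared correlation $t$ produces, in effect, a denoising observation at SNR $mt^{\ell-1}$. Second, an observation at SNR $s$ can be converted into a vector with squared correlation of order $\tau(s)$, at the cost of about $\tau(s)^{-\ell}$ samples. The second operation is the difficult one, because the best of many posterior samples is only guaranteed squared correlation about $\tau(s)^2$. We gain the square root by working with $d$-th tensor powers of the samples.

The inputs are a budget $M\ge2$, a target $t$, and a failure probability $\beta\in(0,1)$. Set
\[
\Lambda=d+\log M+\log(1/\beta),\qquad K=\lceil\log_2(10\cdot160^\ell M)\rceil,\qquad b=\lceil C(d+K)M\rceil .
\]
A \emph{batch} consists of $b$ fresh samples. Its \emph{batch tensor} is
\begin{equation}\label{eq:T}
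T=\frac1b\sum_{i=1}^b y_iH_\ell(\ba_i).
\end{equation}
For $\ell=2$, this is a multiple of the matrix $\mathbf V$ in \cite{source}. We use four subroutines.

\begin{enumerate}
\item $\textsc{Cover}(\mu,\gamma)$ uses samples from a distribution $\mu$ on $\Sph$ and no measurements. Let $J=\lceil1/\gamma\rceil$ and $U_0=\Sph$. For $j=1,\dots,J$, draw fresh points $\bu_1,\dots,\bu_{J^2}\sim\mu$ and set
\[
\hat F_j=\frac1{J^2}\sum_i\one_{U_{j-1}}(\bu_i)\,\bu_i^{\otimes d},\qquad F_j=\frac{\hat F_j}{\|\hat F_j\|},\qquad U_j=\{\bu\in U_{j-1}:\langle F_j,\bu^{\otimes d}\rangle<\gamma\},
\]
with $F_j=0$ if $\hat F_j=0$. Return $F_1,\dots,F_J$. We say that $\bx$ is \emph{covered} if $\bx\notin U_J$.

\item $\textsc{Round}(F)$ uses independent batch tensors $T_1,\dots,T_{d-1},T'_1,\dots,T'_K$. For each $j=1,\dots,d$, it does the following.
\begin{enumerate}
\item[(i)] Set $F'=F[\Gamma]$, where $\Gamma$ is a standard Gaussian tensor of order $d-j$.
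\item[(ii)] Take $\ell$ copies of $F'$, and contract each of $T_1,\dots,T_{j-1}$ with one mode of every copy. One mode of each copy remains, which gives a symmetric tensor $B$ of order $\ell$.
\item[(iii)] Set $\bu_0=B[\Gamma']$, where $\Gamma'$ is standard Gaussian of order $\ell-1$, and $\bu_{i}=B[T'_i[\bu_{i-1}]]$ for $i=1,\dots,K$. Return $\bu_K/\|\bu_K\|$, or an arbitrary unit vector if $\bu_K=\mathbf 0$.
\end{enumerate}

\item $\textsc{Propose}(\bw,s,p)$ uses one batch. Let $\psi_i=y_ih_{\ell-1}(\ba_i^T\bw)$, let $\bar\psi=\psi/\|\psi\|$ (a fixed unit vector if $\psi=0$), and let $\bv=(\bI_n-\bw\bw^T)\sum_i\bar\psi_i\ba_i$. For every integer $\omega$ with $|\omega|\le\sqrt s$ and every $\lambda\in[-\frac12,\frac12]\cap(10\sqrt b)^{-1}\mathbb Z$, return $\lceil Cp^{-4}\rceil$ vectors
\[
\omega\bw+\lambda\bv+\sqrt{1-\lambda^2}\,\bg,
\]
each with a fresh $\bg$.

\item $\textsc{Select}(W,\epsilon)$ takes a list $W$ of unit vectors. It forms $\lceil C(\Lambda+\log|W|)\rceil$ tensors as in \eqref{eq:T}, each from $\lceil C\epsilon^{-2}\rceil$ fresh samples. It returns the $\bw\in W$ for which the median of the values $\langle T,\bw^{\otimes\ell}\rangle$ is largest in absolute value.
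\end{enumerate}

The greedy construction in \textsc{Cover} is in the spirit of boosting and of the covering arguments for statistical queries in \cite{feldman}. Gaussian contraction is a standard device in tensor decomposition \cite{mss}. Algorithm~\ref{algo} combines the subroutines, with the schedule
\[
t_0=M^{-1/\ell},\quad R=\max\{0,\lceil\log_2(t/t_0)\rceil\},\quad t_i=\min\{2^it_0,t\},\quad s_i=Mt_i^{\ell-1}\quad(1\le i\le R),
\]
and $\gamma_i=t_i^{d/2}/5$ for $0\le i\le R$.

\begin{algorithm}[h]
\caption{A two-step approach for an arbitrary prior}\label{algo}
A \emph{trial} applies \textsc{Round} to every tensor in a list, using the same $d-1+K$ batches for all of them. Different trials use fresh lists and fresh batches.\\
\textbf{First step}:
\begin{algorithmic}[1]
\STATE Run $\lceil C\Lambda\rceil$ trials, each on the output of $\lceil3\gamma_0^{-2}\rceil$ runs of $\textsc{Cover}(\pi,\gamma_0)$
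\STATE Let $W$ be the list of resulting vectors, and set $\bw^{(0)}=\textsc{Select}(W,c/\sqrt M)$
\end{algorithmic}
\textbf{Second step}:
\begin{algorithmic}[1]
\FOR{$i=1,\dots,R$}
\STATE Run $\lceil C\Lambda\rceil$ trials, each on the outputs of $\textsc{Cover}(\pi_{s_i,\bz},\gamma_i)$ for all $\bz\in\textsc{Propose}(\bw^{(i-1)},s_i,\gamma_i^2)$
\STATE Let $W$ be the list of resulting vectors, and set $\bw^{(i)}=\textsc{Select}(W,c/\sqrt M)$
\ENDFOR
\end{algorithmic}
\textbf{Output}: $\hat\bw=\bw^{(R)}$
\end{algorithm}

\section{Theoretical Results}

The first theorem gives the guarantee for Algorithm~\ref{algo}. All proofs are in the supplementary material.

\begin{theorem}\label{thm:upper}
Let $\pi$ be any prior, and suppose that $M\ge\max\{2,m^*(t)\}$. There is a set of signals of $\pi$-measure at least $1-(R+1)\delta$, where $R\le\log_2M$, with the following property. For every $\bx$ in the set and every link satisfying \eqref{eq:link}, with probability at least $1-\beta$,
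\[
(\hat\bw^T\bx)^2\ge ct .
\]
Algorithm~\ref{algo} uses $O(M\Lambda^4)$ measurements and $(n\Lambda)^{O(1)}M^{O(d)}$ arithmetic operations and sampler calls. The first step alone uses only samples from $\pi$. If $M\ge\max\{2,\tau(0)^{-\ell}\}$, it gives $(\bx^T\bw^{(0)})^2\ge cM^{-1/\ell}$ with probability at least $1-\beta$, for all $\bx$ outside a set of measure at most $\delta$.
\end{theorem}

For constant $t$, one of $\pm\hat\bw$ satisfies the initialization condition of \cite[Theorem~1]{source}.

\begin{remark}
For $M\le n^{O(1)}$, the running time is polynomial when $d$ is constant and quasi-polynomial when $d$ is polylogarithmic. It remains polynomial for $d=O(\log n/\log M)$. This is the relevant range for priors such as sparse vectors, whose overlaps are non-zero only with probability $n^{-O(1)}$. Taking $d$ to be a large multiple of $\log n/\log M$ then costs a factor $n^{O(1/d)}$ in the sample size, which is an arbitrarily small power of $M$.
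\end{remark}

We now turn to the lower bound. A \emph{degree-$D$ estimator} is an $n\times n$ matrix $\Psi$ whose entries are polynomials of total degree at most $D$ in $\ba_1,\dots,\ba_m$. The coefficients may be arbitrary functions of $y_1,\dots,y_m$, and may depend on $\pi$ and $f$. With $g=\ba^T\bx$, we consider links such that, for some $\eta>0$,
\begin{equation}\label{eq:hard}
\E[h_j(g)\mid y]=0\quad(1\le j<\ell),\qquad \mathrm{Law}(g,y)\ge\eta\,\mathrm{Law}(g)\otimes\mathrm{Law}(y).
\end{equation}
The first condition says that the generative exponent \cite{damian} is at least $\ell$. For $\ell=2$, it holds for every even link. The second holds if each label is replaced by an independent copy with probability $\eta$. This replacement preserves the first condition and only multiplies $\nu$ by $1-\eta$.

\begin{theorem}\label{thm:lower}
Let $\pi$ be any prior, let the link satisfy \eqref{eq:hard}, and let $\Psi$ be a degree-$D$ estimator with $1\le D\le d/2-2$. If $t>\tau(0)$ and $m\le c\eta D^{-3}m^*(t)$, then
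\begin{equation}\label{eq:fail}
\big|\E_{\bx}\langle\Psi,\bx\bx^T\rangle\big|\le Ct\,\big(\E_{\bx}\|\Psi\|^2\big)^{1/2}
\end{equation}
for a set of $\bx$ of $\pi$-measure at least $\delta/2$. More generally, for any $s\ge0$, any set $A$ and any $t\ge\tau(s;A)$, if
\begin{equation}\label{eq:lowercond}
m\le c\eta D^{-3}\max\{t^{-\ell},\,s\,t^{-(\ell-1)}\},
\end{equation}
then \eqref{eq:fail} holds for all $\bx\in A$ outside a set of measure at most $e^{-d}/2$.
\end{theorem}

We regard \eqref{eq:fail} as true when its right-hand side is infinite. For $\Psi=\hat\bw\hat\bw^T$, the left-hand side is $\E_{\bx}(\hat\bw^T\bx)^2$ and $\|\Psi\|=1$, so the two theorems measure the same quantity. For constant $\eta$, they match up to a constant factor in $t$, a factor $\Lambda^{O(1)}$ in the sample size, and a factor $O(\log M)$ in the neglected fraction of signals.

\begin{remark}
Theorem~\ref{thm:lower} is unconditional for its class of estimators. For general efficient algorithms it is only evidence, since low-degree predictions can fail \cite{bhjk}. In the other direction, the second step of Algorithm~\ref{algo} assumes a posterior sampler, much as \cite{source} assumes a projection. If denoising is itself intractable for $\pi$, methods without such an oracle may need more than $m^*(t)$ samples.
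\end{remark}

The next two results need no posterior sampler. The first concerns the setting of \cite{source}.

\begin{corollary}\label{cor:proj}
Let $G$ be an $L$-Lipschitz map from the radius-$r$ ball of $\R^k$ to $\Sph$, and let $\pi$ be supported on $\Range(G)$. Let $0<\tau_0\le\min\{\tau(0),1/2\}$ be given, set $\kappa=k\log(2+Lrnm)$, and suppose that
\[
m\ge C\Big(\frac{(d+\log(1/\tau_0))^4}{\tau_0^{\ell}}+\frac{\kappa}{\tau_0^{\ell-1}}\Big).
\]
Then the first step of Algorithm~\ref{algo}, followed by two power iterations with two exact projections onto $\Range(G)$ each, returns $\hat\bx$ such that $\min_\pm\|\hat\bx\pm\bx\|\le C\sqrt{\kappa/m}$. This holds with probability at least $0.99$, for all $\bx$ outside a set of measure at most $\delta$.
\end{corollary}

\begin{corollary}\label{cor:power}
Let $s\ge1$, $0<\varepsilon\le1/2$ and $1\le D\le d/2-2$. Suppose that a polynomial map $P:\R^n\to\R^n$ of degree at most $D$ satisfies $\E\|P(\sqrt s\,\bx+\bg)-\bx\|^2\le\delta\varepsilon^2/4$. Then $\tau(0)\ge c/(Ds)$. Moreover, with $M=C(Ds)^\ell$, there is an algorithm that uses
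\[
O\big((Ds)^\ell\Lambda^4+\varepsilon^{-4}\Lambda\big)
\]
measurements and returns $\hat\bx$ such that $\min_\pm\|\hat\bx\pm\bx\|\le C\varepsilon$. This holds with probability at least $1-2\beta$, for all $\bx$ outside a set of measure at most $2\delta$. The algorithm uses $(n\Lambda/\varepsilon)^{O(1)}M^{O(d)}$ arithmetic operations, samples from $\pi$, and evaluations of $P$.
\end{corollary}

Finally, for symmetric priors, the threshold can be read off from the usual denoising curve $q(s)=\E\|\E[\bx\mid\bz]\|^2=1-\mathrm{mmse}(s)$. Write $\bar\tau(s)=\tau(s;\Sph)$.

\begin{proposition}\label{prop:se}
Suppose that $\pi$ is invariant under a compact group of orthogonal matrices that acts transitively on its support. Then $e^{-2}q(s)\le e^{-2}\bar\tau(s)\le\tau(s)\le\bar\tau(s)$ for all $s$. Moreover,
\[
\tau(s)\le Cq(5s)\qquad\text{for all }s\ge s_*:=Cd^2\log(e/\tau(0))/\tau(0).
\]
\end{proposition}

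For these priors, we may take $A=\Sph$ in Theorem~\ref{thm:lower}, so the lower bound holds for all but an $e^{-d}$ fraction of signals. The values $s\le5s_*$ contribute at most $5s_*\tau(0)^{1-\ell}$ to \eqref{eq:mstar}. Hence, up to constant factors in $t$ and a factor $O(d^2\log n)$, the threshold is
\[
\max\Big\{\bar\tau(0)^{-\ell},\ \sup_{s\ge5s_*:\ q(s)<t}\ s/q(s)^{\ell-1}\Big\}.
\]
The supremum is the sample size at which the state evolution $s\mapsto mq(s)^{\ell-1}$ has no obstructing fixed point. Thus state evolution gives the right threshold, provided that it is started at an SNR of about $1/\bar\tau(0)$ rather than at zero.

\section{Examples}

In this section, we take $d=\Theta(\log n)$ with $d\ge\log(4n)$, and we fix $t\le1/15$. Both priors satisfy the assumption of Proposition~\ref{prop:se}, so $\tau(s)<t$ implies $q(s)<1/2$. The notation $\tilde\Theta$ hides powers of $\log n$.

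\textbf{Uniform prior}: Here $n^{-1/2}\le\bar\tau(0)\le\sqrt{d/n}$, and linear estimation gives $q(s)\ge s/(n+s)$. Hence $m^*(t)=\tilde\Theta(n^{\ell/2})$.

\textbf{Sparse prior with a common component}: Let $n=1+kN$ with $N\ge k$, and let $\alpha\in[0,1/2]$. The first coordinate of $\bx$ is $\sqrt\alpha$. Each of the $k$ remaining blocks of length $N$ independently has one non-zero entry, equal to $\pm\sqrt{(1-\alpha)/k}$, with uniform position and sign.

Two independent draws agree in the first block with probability $1/(2N)$, and the other blocks contribute a symmetric variable to their overlap. Hence $\bar\tau(0)\ge(\alpha+1/(2k))/e$. At $s=k$, the posterior is a product over blocks, and it gives position $i$ a weight proportional to $\cosh(\sqrt{1-\alpha}\,z_i)\ge1$. So $\bx'$ picks the true position in a block with probability at most $e^{3/2}/N$. The number of such blocks is binomial with bounded mean, which gives $\bar\tau(k)\le\alpha+Cd/k$. Finally, $q(Ck\log n)\ge1/2$ by blockwise decoding. Therefore, whenever $\alpha+Cd/k<t$,
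\[
m^*(t)=\tilde\Theta\Big(\frac{k}{(\alpha+1/k)^{\ell-1}}\Big).
\]
For $\alpha\gg1/k$, the second term of \eqref{eq:mstar} dominates. The formula then shows how large a common component must be to bring the sample size down to about $k$. For $\alpha=0$, the threshold is $\tilde\Theta(k^\ell)$. In that case, for fixed $\delta$ and $\varepsilon$, a rescaled entrywise odd power of degree $O(\log n)$ denoises at $s=\tilde\Theta(k)$. The exponent in Corollary~\ref{cor:power} is therefore attained.

\section{Conclusion and Future Work}

We have expressed the sample threshold of MPR, and of SIMs of any order, through the denoising problem of the prior. The same quantity governs an algorithm that needs no initial vector and a lower bound for low-degree estimators. Our constants are large, and the algorithm is not intended to be practical. It would be interesting to remove the condition involving $\eta$ from the lower bound, to find sharp constants for non-product priors, and to treat Fourier measurements.

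\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Auxiliary Results}

\subsection{General Auxiliary Results}

We use Gaussian hypercontractivity. Its vector-valued form follows from the scalar form by the Cauchy--Schwarz inequality.

\begin{lemma}[{\cite[Chapters~9 and~11]{odonnell}}]\label{lem:hyper}
If $Z$ is a vector-valued polynomial of degree at most $D$ in Gaussian variables, then $\E\|Z\|^4\le9^D(\E\|Z\|^2)^2$.
\end{lemma}

We also need a consequence of the reverse inequality.

\begin{lemma}\label{lem:reverse}
Let $\bg,\bg'$ be independent standard Gaussian vectors, and let $|\lambda|\le1/2$. If $\varphi$ takes values in $[0,1]$ and $\E\varphi(\bg)\ge p>0$, then with probability at least $0.9$ over $\bg$, we have $\E_{\bg'}\varphi(\lambda\bg+\sqrt{1-\lambda^2}\bg')\ge p^2/10$.
\end{lemma}
\begin{proof}
Borell's reverse hypercontractive inequality \cite{borell}, in its two-function form with both exponents equal to $1/2$, states that for non-negative $\chi,\varphi$ and $0\le\lambda\le1/2$,
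\[
\E\big[\chi(\bg)\varphi(\lambda\bg+\sqrt{1-\lambda^2}\bg')\big]\ge\big(\E\sqrt\chi\big)^2\big(\E\sqrt\varphi\big)^2 .
\]
Negative $\lambda$ is handled by replacing $\bg$ with $-\bg$. Let $\chi$ be the indicator of the set where the conclusion fails, and let $\epsilon$ be its probability. Since $\sqrt\varphi\ge\varphi$, we obtain $\epsilon p^2/10\ge\epsilon^2p^2$.
\end{proof}

\subsection{Auxiliary Results for Our Setup}

\begin{lemma}\label{lem:batch}
Under \eqref{eq:link}, the tensor \eqref{eq:T} satisfies $\E_{\bx}T=\nu\bx^{\otimes\ell}$ and $\Var\langle Q,T\rangle\le3^\ell\|Q\|^2/b$ for every fixed $Q$. Moreover, with probability at least $1-e^{-\Lambda}$, the output $\hat\bw$ of $\textsc{Select}(W,\epsilon)$ satisfies $|\hat\bw^T\bx|^\ell\ge\max_{\bw\in W}|\bw^T\bx|^\ell-\epsilon$.
\end{lemma}
\begin{proof}
The mean follows from the identity
\begin{equation}\label{eq:hermite}
\E[H_j(\ba)\mid\ba^T\bx]=h_j(\ba^T\bx)\,\bx^{\otimes j}.
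\end{equation}
Since $\E\langle Q,H_\ell(\ba)\rangle^2\le\|Q\|^2$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper} give $\E[y^2\langle Q,H_\ell(\ba)\rangle^2]\le3^\ell\|Q\|^2$. In \textsc{Select}, each value $\langle T,\bw^{\otimes\ell}\rangle$ is within $\nu_0\epsilon/2$ of $\nu(\bw^T\bx)^\ell$ with probability at least $3/4$, by Chebyshev's inequality. By Hoeffding's inequality and a union bound, all the medians have this accuracy with probability at least $1-e^{-\Lambda}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} (Guarantees for Algorithm~\ref{algo})}

\subsection{Useful Lemmas for Theorem~\ref{thm:upper}}

The first lemma is where the square root is gained.

\begin{lemma}\label{lem:cover}
Let $0<t\le\tau(s)$ and $\gamma=t^{d/2}/5$. For all $\bx$ outside a set of $\pi$-measure less than $\delta$, the probability that $\textsc{Cover}(\pi_{s,\bz},\gamma)$ covers $\bx$, with $\bz=\sqrt s\,\bx+\bg$, is at least $\gamma^2$.
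\end{lemma}
\begin{proof}
First consider $\textsc{Cover}(\mu,\gamma)$ for an arbitrary $\mu$. Let $S_j=\int_{U_j}\bu^{\otimes d}\,\mu(\mathrm d\bu)$ and $\epsilon_j=\|\hat F_j-S_{j-1}\|$, so that $\E\epsilon_j^2\le J^{-2}$. By the triangle inequality and the definition of $U_j$,
\[
\|S_{j-1}\|-2\epsilon_j\le\langle F_j,S_{j-1}\rangle\le\gamma+\mu(U_{j-1}\setminus U_j).
\]
Since $d$ is even, $\|S_j\|^2=\iint_{U_j\times U_j}(\bu^T\bu')^d\,\mu(\mathrm d\bu)\mu(\mathrm d\bu')$ is non-increasing in $j$. Averaging over $j$ gives $\|S_J\|\le\gamma+1/J+(2/J)\sum_j\epsilon_j$. Hence $\E\|S_J\|^2\le16\gamma^2$.

Now let $\bx\sim\pi$ and $\mu=\pi_{s,\bz}$. Given $\bz$, the signal $\bx$, the replica $\bx'$ and the set $U_J$ are independent. Let $A$ be the set of signals that are covered with probability less than $\gamma^2$. Then
\[
\tau(s;A)^d\le2\,\Prob(\bx\in A,\ \bx\notin U_J)+\E\|S_J\|^2\le18\gamma^2<t^d\le\tau(s)^d .
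\]
By Definition~\ref{def:tau}, this forces $\pi(A)<\delta$.
\end{proof}

Next, we convert a correlated tensor into a correlated vector.

\begin{lemma}\label{lem:round}
Let $M^{-1/\ell}\le t\le1$, and let $F$ be a fixed symmetric tensor of order $d$ with $\|F\|\le1$ and $\langle F,\bx^{\otimes d}\rangle\ge t^{d/2}/5$. With probability at least $0.16$, one of the outputs $\bw$ of $\textsc{Round}(F)$ satisfies $(\bw^T\bx)^2\ge c_1t$, where $c_1=10^{-7}$.
\end{lemma}
\begin{proof}
Rescaling $F'$, $B$, $\bu_0$ or a batch tensor by a non-zero scalar changes the output by at most a sign, so we rescale freely. Divide each batch tensor by $\nu$. By Lemma~\ref{lem:batch}, it then equals $\bx^{\otimes\ell}+\Delta$, where $\Delta$ is centered with covariance at most $\sigma^2\bI$ and $\sigma^2=3^\ell/(b\nu^2)$. Set $\theta=t/160$ and $\lambda=\sigma^2\theta^{-\ell}$. The choice of $b$ ensures that $(d+K)\lambda\le10^{-7}$.

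\underline{Part (i)}: Let $f_i=\|F[\bx^{\otimes i}]\|^2$. Choose $j\in\{1,\dots,d\}$ to maximize $f_j^{1/j}$, and call the maximum $\theta_0$. Then $\theta_0\ge f_d^{1/d}\ge t/5$, and $f_i\le\theta_0^i$ for all $0\le i\le d$. We follow this value of $j$.

Let $e_i=\|F'[\bx^{\otimes(j-i)}]\|^2$, so that $\E e_i=f_{j-i}$. The variable $e_0$ is the square of an $\calN(0,\theta_0^j)$ variable, so $e_0\ge\theta_0^j/4$ with probability at least $0.6$. By Markov's inequality, $e_i\le8^i\theta_0^{j-i}$ for all $i\ge1$, except with probability at most $1/7$. Both events hold with probability at least $0.45$, and then $e_i\le(32/\theta_0)^ie_0$. After rescaling,
\begin{equation}\label{eq:flat}
\langle F',\bx^{\otimes j}\rangle=1,\qquad\|F'[\bx^{\otimes(j-i)}]\|^2\le\theta^{-i}\quad(0\le i\le j).
\end{equation}

\underline{Part (ii)}: Condition on $F'$ satisfying \eqref{eq:flat}. For $0\le i\le\ell$, expand $B[\bx^{\otimes(\ell-i)}]$ according to the set $I\subseteq\{1,\dots,j-1\}$ of batch tensors that contribute their noise. The terms are orthogonal in $L^2$. The coefficient tensor of term $I$ is a tensor product of $\ell$ contractions of $F'$ with powers of $\bx$, and it has $\ell|I|+i$ open modes in total. By \eqref{eq:flat} and independence, this term has second moment at most $\sigma^{2|I|}\theta^{-\ell|I|-i}=\lambda^{|I|}\theta^{-i}$. Thus
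\[
\E\|B[\bx^{\otimes(\ell-i)}]\|^2\le(1+\lambda)^d\theta^{-i},\qquad\E\langle B,\bx^{\otimes\ell}\rangle=1,\qquad\Var\langle B,\bx^{\otimes\ell}\rangle\le(1+\lambda)^d-1 .
\]
With probability at least $0.85$, we have $\langle B,\bx^{\otimes\ell}\rangle\ge1/2$ and $\|B[\bx^{\otimes(\ell-i)}]\|^2\le25\theta^{-i}$ for $i\in\{1,\ell-1,\ell\}$. After rescaling,
\begin{equation}\label{eq:Bflat}
\langle B,\bx^{\otimes\ell}\rangle=1,\qquad\|B[\bx^{\otimes(\ell-i)}]\|^2\le100\,\theta^{-i}\quad(i\in\{1,\ell-1,\ell\}).
\end{equation}

\underline{Part (iii)}: Condition on $B$ satisfying \eqref{eq:Bflat}, and let $a=\|B[\bx]\|^2\in[1,100\theta^{1-\ell}]$. We have $\bx^T\bu_0\sim\calN(0,a)$ and $\E\|\bu_0\|^2\le100\theta^{-\ell}$. With probability at least $0.5$, both $(\bx^T\bu_0)^2\ge a/4$ and $\|\bu_0\|^2\le1000\theta^{-\ell}$ hold. Condition on such a $\bu_0$, and rescale it so that $\bx^T\bu_0=1$. Writing $N_i=\E\|\bu_i\|^2$, we then have $N_0\le4000\theta^{-\ell}/a$.

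Let $X_i=\bx^T\bu_i$. The iteration reads $\bu_{i+1}=X_iB[\bx^{\otimes(\ell-1)}]+B[\Delta[\bu_i]]$, with fresh noise $\Delta$. Hence $(X_i)$ is a martingale, and
\[
\E(X_{i+1}-X_i)^2\le\sigma^2aN_i,\qquad N_{i+1}\le100\theta^{-1}\E X_i^2+100\lambda N_i .
\]
As long as the preceding values of $\E X_i^2$ are at most $2$, these inequalities give, for $i\le K$,
\[
N_i\le400/\theta+2^{-i}N_0,\qquad\Var X_i\le\sigma^2a(400K/\theta+2N_0)\le48000K\lambda\le0.005 .
\]
By induction, both bounds hold for all $i\le K$. Since $2^K\ge10\theta^{-\ell}$, we obtain $N_K\le800/\theta$. With probability at least $0.88$, we therefore have $X_K\ge1/2$ and $\|\bu_K\|^2\le8000/\theta$. The squared correlation is then at least $\theta/32000\ge c_1t$. The product of the four probabilities exceeds $0.16$.
\end{proof}

The last lemma shows that the proposals can stand in for a denoising observation. It requires no continuity of the procedure that receives them.

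\begin{lemma}\label{lem:propose}
Fix $\bx,\bw\in\Sph$ with $\rho=\bw^T\bx\ne0$, and suppose that $b\ge Cs\rho^{-2(\ell-1)}$. Consider a randomized procedure that succeeds on the input $\sqrt s\,\bx+\bg$ with probability at least $p$. If it is run independently on every output of $\textsc{Propose}(\bw,s,p)$, then at least one run succeeds with probability at least $0.8$.
\end{lemma}
\begin{proof}
Let $\varphi(\bz)$ be the probability of success on input $\bz$. Write $\bx=\rho\bw+\sqrt{1-\rho^2}\,\be$ for a unit vector $\be\perp\bw$, and let $E$ be the span of $\bw$ and $\be$. The components of the $\ba_i$ in $E^\perp$ are independent of their components in $E$ and of the labels. Hence $\bv=\alpha\be+\bg^\perp$, where $\bg^\perp$ is standard Gaussian in $E^\perp$ and independent of $\alpha$. Also, $|\alpha|^2\le\sum_i(\ba_i^T\be)^2\le100b$ with probability at least $0.99$.

Let $\mu=\sqrt{s(1-\rho^2)}$. We claim that, with probability at least $0.97$, some grid value $\lambda$ satisfies $|\lambda\alpha-\mu|\le1$. If $\mu\le1$, take $\lambda=0$. Otherwise, use the identity
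\begin{equation}\label{eq:mixed}
h_{\ell-1}(\ba^T\bw)(\ba^T\be)=\sqrt\ell\,\langle H_\ell(\ba),\bw^{\otimes(\ell-1)}\otimes\be\rangle\qquad(\be\perp\bw).
\end{equation}
By Lemma~\ref{lem:batch}, $\alpha\|\psi\|=\sum_i\psi_i\ba_i^T\be$ has mean $b\sqrt\ell\,\nu\rho^{\ell-1}\sqrt{1-\rho^2}$ and variance at most $\ell3^\ell b$. The mean is at least $\nu_0\sqrt{Cb}\,\mu$ in absolute value, while $\E\|\psi\|^2\le3^{\ell-1}b$. For large $C$, Chebyshev's and Markov's inequalities give $|\alpha|\ge2\mu$ with probability at least $0.98$. Rounding $\mu/\alpha$ toward zero to the grid proves the claim.

Condition on such an $\alpha$, fix this $\lambda$, and choose a grid value $\omega$ with $|\omega-\sqrt s\rho|\le1$. The component in $E$ of a corresponding proposal has law $Q=\calN(\omega\bw+\lambda\alpha\be,(1-\lambda^2)\bI_E)$. The component in $E$ of $\sqrt s\,\bx+\bg$ has law $Q'=\calN(\sqrt s\,\bx,\bI_E)$. These are two-dimensional Gaussians whose means differ by at most $\sqrt2$, and $1-\lambda^2\ge3/4$. Hence $\int(\mathrm dQ'/\mathrm dQ)^2\,\mathrm dQ$ is bounded by an absolute constant.

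For $\bu\in E^\perp$, define $\bar\varphi(\bu)=\int\varphi(\bu'+\bu)\,Q(\mathrm d\bu')$. The Cauchy--Schwarz inequality and $\varphi^2\le\varphi$ give $\E\bar\varphi(\bg^\perp)\ge cp^2$. By Lemma~\ref{lem:reverse}, with probability at least $0.9$ over $\bg^\perp$, each proposal at this grid point succeeds with conditional probability at least $c^2p^4/10$. These proposals are conditionally independent, so one of them then succeeds with probability at least $0.99$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Set $s_0=0$. We first check that $\tau(s_i)\ge t_i$ for $0\le i\le R$. For $i=0$, this is the inequality $M\ge\tau(0)^{-\ell}$. If it failed for some $i\ge1$, then $\tau(s_i)<t_i\le t$, and so $m^*(t)\ge s_i/\tau(s_i)^{\ell-1}>M$, a contradiction. Fix $\bx$ outside the $R+1$ exceptional sets that Lemma~\ref{lem:cover} gives for the pairs $(s_i,t_i)$.

We show by induction that $(\bx^T\bw^{(i)})^2\ge c_1t_i/2$, with each round failing with probability at most $2e^{-\Lambda}$. In a trial of round $0$, some run of \textsc{Cover} covers $\bx$ with probability at least $1-e^{-3}$. In round $i\ge1$, the induction hypothesis and $t_i\le2t_{i-1}$ give
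\[
s_i(\bx^T\bw^{(i-1)})^{-2(\ell-1)}\le(4/c_1)^{\ell-1}M .
\]
So Lemma~\ref{lem:propose} applies with $p=\gamma_i^2$, and some run covers $\bx$ with probability at least $0.8$.

In either case, the list of tensors is independent of the batches used by \textsc{Round}. Apply Lemma~\ref{lem:round} to the first tensor in the list with $\langle F,\bx^{\otimes d}\rangle\ge\gamma_i$. Each trial then produces a vector with squared correlation at least $c_1t_i$ with probability at least $0.1$. Some trial does so except with probability $e^{-\Lambda}$. Since $(c_1t_i)^{\ell/2}\ge c_1^{\ell/2}/\sqrt M$, Lemma~\ref{lem:batch} shows that \textsc{Select} retains squared correlation $c_1t_i/2$, except with probability $e^{-\Lambda}$. This completes the induction. The total failure probability is at most $2(R+1)e^{-\Lambda}\le\beta$. Round $0$ alone gives the statement about the first step.

Each round has $O(\Lambda)$ trials, each using $O(\Lambda)$ batches of size $O(M\Lambda)$. Since $|W|\le\Lambda^{O(1)}M^{O(d)}$, selection uses $O(M\Lambda^2)$ samples per round. The total is $O(M\Lambda^4)$.

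For the running time, we store each tensor from \textsc{Cover} as a sum $F=\sum_ic_i\bu_i^{\otimes d}$ of $J^2=M^{O(d)}$ terms. Norms and membership in $U_j$ are computed from inner products. We have $F'=\sum_ic'_i\bu_i^{\otimes j}$, where $(c_i')$ is a centered Gaussian vector with covariances $c_ic_{i'}(\bu_i^T\bu_{i'})^{d-j}$ and can be sampled directly. Finally,
\[
B=\sum_{i_1,\dots,i_\ell}c'_{i_1}\cdots c'_{i_\ell}\Big(\prod_{p=1}^{j-1}\langle T_p,\bu_{i_1}\otimes\cdots\otimes\bu_{i_\ell}\rangle\Big)\bu_{i_1}\otimes\cdots\otimes\bu_{i_\ell}.
\]
No tensor of order greater than $\ell$ is formed explicitly, and the stated bound follows. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound for Low-Degree Estimators)}

The idea is to build, from a denoising observation at SNR $s$, an estimator that has the same mean as $\Psi$ and no larger second moment. Its correlation is then limited by $\tau(s;A)$.

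\subsection{Useful Lemmas for Theorem~\ref{thm:lower}}

Let $\mathcal U=\bigoplus_{j=\ell}^D(\R^n)^{\otimes j}$ and $u(\bx)=(\bx^{\otimes j})_{j=\ell}^D\in\mathcal U$. We give the coordinates in block $j$ weight $j$. For a vector- or matrix-valued polynomial $\Phi$ on $\mathcal U$ and a number $M>0$, define
\begin{equation}\label{eq:N}
N(\bx)^2=\sum_{p\ge0}\frac{\|\nabla^p\Phi(u(\bx))\|^2}{p!\,M^p}.
\end{equation}

\begin{lemma}\label{lem:var}
Assume \eqref{eq:hard}, and let $M=m/\eta$. For every degree-$D$ estimator $\Psi$, there is a polynomial $\Phi$ on $\mathcal U$ of weighted degree at most $D$, depending only on the symmetric part of each block, such that
\[
\Phi(u(\bx))=\E_{\bx}\Psi\qquad\text{and}\qquad N(\bx)^2\le\E_{\bx}\|\Psi\|^2
\]
whenever $\E_{\bx}\|\Psi\|^2<\infty$.
\end{lemma}
\begin{proof}
Let $P_{\bx}$ be the law of one sample, and let $P_0$ be the product of the laws of $\ba$ and $y$, with expectation $\E_0$. By \eqref{eq:hard}, $P_{\bx}\ge\eta P_0$. So we may assume that $\Psi\in L^2(P_0^{\otimes m})$, since otherwise there is nothing to prove. We may also assume that $\Psi$ is symmetric in the samples, since symmetrization preserves the mean and does not increase the second moment.

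Let $\zeta_j(y)=\E[h_j(g)\mid y]$, so that $\E\zeta_j^2\le1$. Define $\mathcal J:\mathcal U\to L^2(P_0)$ by $(\mathcal Ju)(\ba,y)=\sum_{j=\ell}^D\zeta_j(y)\langle H_j(\ba),u_j\rangle$. This map is a contraction, and its range is orthogonal to the constants. Set
\[
\Phi(u)=\E_0\Big[\Psi\prod_{i=1}^m\big(1+(\mathcal Ju)(\ba_i,y_i)\big)\Big].
\]
By Hermite orthogonality, $\Phi$ has weighted degree at most $D$. If $\phi\in L^2(P_0)$ has degree at most $D$ in $\ba$, then its Hermite expansion, \eqref{eq:hermite} and \eqref{eq:hard} give $\E_{\bx}\phi=\E_0[\phi\,(1+\mathcal Ju(\bx))]$. Applying this to one sample at a time gives $\Phi(u(\bx))=\E_{\bx}\Psi$. For $1\le p\le m$, it also gives
\[
\nabla^p\Phi(u(\bx))[v_1,\dots,v_p]=(m)_p\,\E_0\Big[\Psi_p\prod_{i=1}^p(\mathcal Jv_i)(\ba_i,y_i)\Big],
\]
where $\Psi_p$ is the conditional expectation of $\Psi$ under $P_{\bx}^{\otimes m}$ given the first $p$ samples. Derivatives of order greater than $m$ vanish.

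Let $\Psi_p^\circ$ be obtained by centering $\Psi_p$ in each of its $p$ arguments under $P_{\bx}$, with $\Psi_0^\circ=\E_{\bx}\Psi$. The Hoeffding decomposition gives $\E_{\bx}\|\Psi\|^2=\sum_p\binom mp\E_{\bx}\|\Psi_p^\circ\|^2$. The difference $\Psi_p-\Psi^\circ_p$ is a sum of functions that each omit one argument. These functions lie in $L^2(P_0^{\otimes p})$ and are orthogonal there to $\prod_i\mathcal Jv_i$. So we may replace $\Psi_p$ by $\Psi_p^\circ$ in the last display. Since $\mathcal J^{\otimes p}$ is a contraction,
\[
\|\nabla^p\Phi(u(\bx))\|^2\le(m)_p^2\,\E_0\|\Psi_p^\circ\|^2\le(m)_p^2\,\eta^{-p}\,\E_{\bx}\|\Psi_p^\circ\|^2\le p!\,M^p\binom mp\E_{\bx}\|\Psi_p^\circ\|^2 .
\]
Summing over $p$ proves the lemma.
\end{proof}

For the next three lemmas, fix $s$ and $A$. Let $\xi=(\xi_{a,j})_{1\le a,j\le D}$ consist of vectors that are i.i.d.\ $\calN(\bx,\sigma^2\bI_n)$ given $\bx$, with $\sigma^2=D^2/s$. If $s=0$, let $\xi$ be empty. The average of these vectors is a sufficient statistic, equivalent to a denoising observation at SNR $s$. So \eqref{eq:replica} holds with $\xi$ in place of $\bz$.

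\begin{lemma}\label{lem:regular}
There is an absolute constant $C_0$ such that the following holds for $t\ge C_0\tau(s;A)$. Let $Z$ be a tensor-valued polynomial in $\xi$ of degree at most $d/2$, with $i\le d/2$ designated modes of dimension $n$. Then
\begin{equation}\label{eq:regular}
\E_{\bx}\|Z[\bx^{\otimes i}]\|^2\le t^i\,\E_{\bx}\|Z\|^2
\end{equation}
for all $\bx\in A$ outside a set of $\pi$-measure at most $e^{-3d}$.
\end{lemma}
\begin{proof}
Assume that $i\ge1$, and let $A'\subseteq A$ be the set where \eqref{eq:regular} fails. Write $\|Z[\bx^{\otimes i}]\|^2=\|Z\|^2\langle S,\bx^{\otimes2i}\rangle$, where $S=S(\xi)$ is the normalized Gram matrix of $Z$ on the designated modes, and $S=0$ if $Z=0$. It is positive semidefinite with trace at most $1$, so $\|S\|\le1$.

Fix $\bx\in A'$ and let $X=\|Z[\bx^{\otimes i}]\|^2$. The event $\mathcal E=\{X>t^i\|Z\|^2/2\}$ satisfies $\E_{\bx}[X\one_{\mathcal E}]\ge\E_{\bx}X/2>0$. By Lemma~\ref{lem:hyper}, $\E_{\bx}X^2\le3^d(\E_{\bx}X)^2$. The Cauchy--Schwarz inequality then shows that $\mathcal E$ has probability at least $3^{-d}/4$.

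Let $p=\lfloor d/(2i)\rfloor$, so that $d/4\le ip\le d/2$. Conditioning on $\xi$, and then using \eqref{eq:replica} and H\"older's inequality, we obtain
\[
\pi(A')\,\frac{3^{-d}}4\Big(\frac t2\Big)^{ip}\le\E\big[\one_A(\bx)\langle S^{\otimes p},\bx^{\otimes2ip}\rangle\big]\le\E\big\|\E[\one_A(\bx)\bx^{\otimes2ip}\mid\xi]\big\|\le\tau(s;A)^{ip}.
\]
Hence $\pi(A')\le4\cdot3^d(2/C_0)^{d/4}\le e^{-3d}$ for large $C_0$.
\end{proof}

Each of the next two proofs applies Lemma~\ref{lem:regular} at most $e^d$ times. The total exceptional measure is therefore at most $e^{-2d}\le e^{-d}/2$.

\begin{lemma}\label{lem:small}
Let $\Phi$ have weighted degree at most $D\le d/2-2$ and take values in $(\R^n)^{\otimes o}$, where $o\in\{1,2\}$. Here $\ell=1$ is allowed. If $C_0\tau(s;A)\le t\le1/4$ and $M\le t^{-\ell}/(36D)$, then $|\langle\Phi(u(\bx)),\bx^{\otimes o}\rangle|\le3t^{o/2}N(\bx)$ for all $\bx\in A$ outside a set of measure at most $e^{-d}/2$.
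\end{lemma}
\begin{proof}
Let $Q_p=\nabla^p\Phi(0)$. Apply Lemma~\ref{lem:regular} to the constant tensors obtained by restricting the first $p'\le p$ arguments of $Q_p$ to blocks $j_1,\dots,j_{p'}$ with $\sum j_i\le D$. Designate the modes of these blocks, once with and once without the $o$ output modes. This makes at most $2(D+1)2^D\le e^d$ applications. Fix a non-exceptional $\bx$, and write $u=u(\bx)$. Summing over the blocks, with $\theta=2t^{\ell/2}\ge\sum_{j\ge\ell}t^{j/2}$, gives
\[
\|Q_p[u^{\otimes p'}]\|\le\theta^{p'}\|Q_p\|,\qquad|\langle Q_p[u^{\otimes p}],\bx^{\otimes o}\rangle|\le t^{o/2}\theta^p\|Q_p\| .
\]
By assumption, $\theta\sqrt{MD}\le1/3$. Let $\alpha=\max_p\|Q_p\|/\sqrt{p!M^p}$, and let $p$ attain the maximum. The expansion $\nabla^p\Phi(u)=\sum_{p'\ge0}Q_{p+p'}[u^{\otimes p'}]/p'!$ gives
\[
N(\bx)\ge\frac{\|\nabla^p\Phi(u)\|}{\sqrt{p!M^p}}\ge\alpha-\alpha\sum_{p'\ge1}\frac{(\theta\sqrt{MD})^{p'}}{p'!}\ge\frac\alpha2 .
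\]
Therefore $|\langle\Phi(u),\bx^{\otimes o}\rangle|\le t^{o/2}\alpha\sum_{p\ge0}(\theta\sqrt M)^p\le3t^{o/2}N(\bx)$.
\end{proof}

The following lemma carries out the simulation.

\begin{lemma}\label{lem:sim}
Let $\Phi$ be as in Lemma~\ref{lem:var}, with $D\le d/2-2$. Suppose that $C_0\tau(s;A)\le t\le1/4$, $st\ge D^2$ and $M\le s/(\ell D^3(2t)^{\ell-1})$. Then $|\langle\Phi(u(\bx)),\bx\bx^T\rangle|\le tN(\bx)$ for all $\bx\in A$ outside a set of measure at most $e^{-d}/2$.
\end{lemma}
\begin{proof}
Define the symmetric multi-affine form
\[
\tilde\Phi(u_1,\dots,u_D)=\sum_{I\subseteq\{1,\dots,D\}}\frac{\nabla^{|I|}\Phi(0)\big[\bigotimes_{a\in I}u_a\big]}{(D)_{|I|}},
\]
which satisfies $\tilde\Phi(u,\dots,u)=\Phi(u)$. Given $\bx$, the vectors $\hat u_a=(\xi_{a,1}\otimes\cdots\otimes\xi_{a,j})_{j=\ell}^D$ are i.i.d.\ with mean $u=u(\bx)$. Let $Z_p$ be the mixed derivative of $\tilde\Phi$ in its last $p$ arguments, evaluated at $\hat u_1,\dots,\hat u_{D-p}$. It is a polynomial of degree at most $D$ in $\xi$, and
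\[
\E_{\bx}Z_p=\nabla^p\Phi(u)/(D)_p .
\]
For $p\ge1$, let $Z_{p,j}$ be the restriction of the first argument of $Z_p$ to block $j$. It is symmetric in the $j$ modes of that block. Apply Lemma~\ref{lem:regular} to each $Z_{p,j}$ with $i\le j$ of these modes, and to $Z_0$ with its two output modes. This makes at most $D^3+1\le e^d$ applications. Fix a non-exceptional $\bx$, and let $V_p=\E_{\bx}\|Z_p\|^2$.

The vector $\hat u_{D-p}$ is independent of $Z_{p+1}$. Expanding its $j$-th block in the independent noises, and using \eqref{eq:regular}, we obtain
\begin{align*}
\E_{\bx}\big\|Z_{p+1,j}[(\hat u_{D-p})_j-\bx^{\otimes j}]\big\|^2&=\sum_{i=1}^j\binom ji\sigma^{2i}\,\E_{\bx}\big\|Z_{p+1,j}[\bx^{\otimes(j-i)}]\big\|^2\\
&\le\big((t+\sigma^2)^j-t^j\big)\,\E_{\bx}\|Z_{p+1,j}\|^2 .
\end{align*}
Since $\sigma^2\le t\le1/4$ and $j\ge\ell$, the last factor in parentheses is at most $j\sigma^2(2t)^{j-1}\le\ell\sigma^2(2t)^{\ell-1}$. The Cauchy--Schwarz inequality over the at most $D$ blocks gives
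\[
\E_{\bx}\|Z_{p+1}[\hat u_{D-p}-u]\|^2\le D\ell\sigma^2(2t)^{\ell-1}V_{p+1}\le V_{p+1}/M .
\]
Now $Z_p$ is symmetric in its $D-p$ random arguments, and it is affine in $\hat u_{D-p}$ with linear part $Z_{p+1}$. The Efron--Stein inequality bounds its variance by the sum of its expected conditional variances, so
\[
V_p\le\frac{\|\nabla^p\Phi(u)\|^2}{(D)_p^2}+\frac{D-p}{M}V_{p+1},
\]
where the last term is absent for $p=D$. Iterating, and using $(D)_p\ge p!$, we obtain
\[
V_0\le\sum_{p=0}^D\frac{\|\nabla^p\Phi(u)\|^2}{(D)_pM^p}\le N(\bx)^2 .
\]
Finally, \eqref{eq:regular} for $Z_0$ gives $|\langle\Phi(u),\bx\bx^T\rangle|=|\E_{\bx}\langle Z_0,\bx\bx^T\rangle|\le t\sqrt{V_0}\le tN(\bx)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume \eqref{eq:lowercond}, and set $t'=C_0t$ and $M=m/\eta$. If $t'>1/4$, then \eqref{eq:fail} follows from the Cauchy--Schwarz inequality with $C=4C_0$. Otherwise, take $\Phi$ from Lemma~\ref{lem:var}. For small enough $c$,
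\[
M\le\frac{\max\{t'^{-\ell},\,s\,t'^{-(\ell-1)}\}}{36\,\ell\,2^{\ell}D^3}.
\]
If $st'\le D^2$, the maximum is at most $D^2t'^{-\ell}$, and Lemma~\ref{lem:small} applies with $t'$ and $o=2$. If $st'>D^2$, the maximum is its second term, and Lemma~\ref{lem:sim} applies with $t'$. In both cases, \eqref{eq:fail} follows from $N(\bx)^2\le\E_{\bx}\|\Psi\|^2$.

For the first assertion, let $t>\tau(0)$. By Definition~\ref{def:tau}, there are $s$ and $A$ with $\pi(A)\ge\delta$ and $t_A:=\tau(s;A)<t$ such that $\max\{t_A^{-\ell},st_A^{1-\ell}\}$ is at least $m^*(t)/2$, or arbitrarily large if $m^*(t)=\infty$. Apply the general assertion with $t_A$, after decreasing $c$. The remaining set has measure at least $\delta-e^{-d}/2\ge\delta/2$. \qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Corollary~\ref{cor:proj}}

Run the first step with $M=\tau_0^{-\ell}$ and $\beta=0.001$, using at most $m/3$ samples. It returns $\bw$ with $\rho^2=(\bw^T\bx)^2\ge c\tau_0$. Form the tensor \eqref{eq:T} from $b=\lfloor m/3\rfloor$ fresh samples, and let $\bv=T[\bw^{\otimes(\ell-1)}]$. Let $\hat\bx$ maximize $\bu^T\bv$ over $\mathcal K=\Range(G)\cup-\Range(G)$. This requires projecting $\bv$ and $-\bv$ onto $\Range(G)$.

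Write $\E_{\bx}\bv=a\tilde\bx$, where $a=|\nu||\rho|^{\ell-1}\le1$ and $\tilde\bx=\pm\bx\in\mathcal K$. Let $E$, $\psi$ and $\bg^\perp$ be as in the proof of Lemma~\ref{lem:propose}. By Lemma~\ref{lem:batch}, the component of $\bv-a\tilde\bx$ in $E$ has second moment at most $C/b$. By \eqref{eq:mixed}, its component in $E^\perp$ is $\sigma\bg^\perp$ with $\sigma=\|\psi\|/(b\sqrt\ell)$, and $\E\sigma^2\le C/b$.

The set $\mathcal K$ has an $(nb)^{-1/2}$-net of cardinality at most $2(1+2Lr\sqrt{nb})^k\le e^{C\kappa}$. We combine Markov's inequality for the two second moments, a Gaussian union bound over the net, and the bound $\|\bg^\perp\|\le C\sqrt n$. With probability at least $0.999$, this gives
\[
(\bv-a\tilde\bx)^T(\bu-\tilde\bx)\le C\sqrt{\kappa/b}\,\|\bu-\tilde\bx\|+C\kappa/b\qquad\text{for all }\bu\in\mathcal K .
\]
Since $\bv^T(\hat\bx-\tilde\bx)\ge0$, the left-hand side at $\bu=\hat\bx$ is at least $a\|\hat\bx-\tilde\bx\|^2/2$. Hence
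\[
\|\hat\bx-\tilde\bx\|\le C|\rho|^{-(\ell-1)}\sqrt{\kappa/m}.
\]
By the assumption on $m$, this is at most $1$, so $|\hat\bx^T\bx|\ge1/2$. A second iteration from $\hat\bx$, on the remaining samples, gives the stated error. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

Call $\bx$ \emph{good} if $\E_{\bx}\|P(\sqrt s\,\bx+\bg)-\bx\|^2\le\varepsilon^2$. By Markov's inequality, the other signals have measure at most $\delta/4$. Let $\Phi(\bu)=\E P(\sqrt s\,\bu+\bg)$. We regard it as a polynomial on $\mathcal U$ with $\ell=1$ that depends only on the first block. The Hermite expansion of $P$ shows that $\E_{\bx}\|P\|^2=N(\bx)^2$, where \eqref{eq:N} is taken with $M=s$. For good $\bx$, we have $\bx^T\Phi(\bx)\ge1/2$ and $N(\bx)\le3/2$.

Let $\pi(A)\ge\delta$ and $t=C_0\tau(0;A)$. Suppose that $t\le1/(100Ds)$. Since $\delta/4+e^{-d}/2<\delta$, Lemma~\ref{lem:small} with $\ell=o=1$ applies to some good $\bx\in A$. It gives $1/2\le3\sqrt t\cdot3/2\le0.45$, a contradiction. Thus $\tau(0)\ge1/(100C_0Ds)$.

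The first step of Algorithm~\ref{algo} with $M=C(Ds)^\ell$ therefore returns $\bw$ with $(\bw^T\bx)^2\ge c/(Ds)$. For good $\bx$, the event $\|P(\sqrt s\,\bx+\bg)-\bx\|\le2\varepsilon$ has probability at least $3/4$. Run $\textsc{Propose}(\bw,s,3/4)$ on $\lceil C\Lambda\rceil$ fresh batches, apply $P$ to every proposal, and normalize the results. The batch size is at least $Cs(Ds)^{\ell-1}$, so Lemma~\ref{lem:propose} applies. Except with probability $e^{-\Lambda}$, the resulting list $W$ contains a unit vector within $4\varepsilon$ of $\bx$. Moreover, $\log|W|=O(\Lambda)$.

Let $\hat\bx=\textsc{Select}(W,\varepsilon^2)$, which uses $O(\varepsilon^{-4}\Lambda)$ samples. By Lemma~\ref{lem:batch}, except with probability $e^{-\Lambda}$, we have $|\hat\bx^T\bx|\ge|\hat\bx^T\bx|^\ell\ge1-(8\ell+1)\varepsilon^2$. This gives the stated error. \qed

\subsection{Proof of Proposition~\ref{prop:se}}

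As in \eqref{eq:replica}, the quadratic form $\phi\mapsto\E[\phi(\bx)\phi(\bx')(\bx^T\bx')^d]$ is positive semidefinite, and hence convex. It is also invariant under the group. The Haar average of the translates of $\one_A$ equals $\pi(A)$ on the support of $\pi$. Therefore $\tau(s;A)^d\ge\pi(A)^2\bar\tau(s)^d$. The first chain of inequalities follows from $\delta^{2/d}\ge e^{-2}$ and $\bar\tau(s)\ge\E[\bx^T\bx']=q(s)$.

Now let $s\ge s_*$, $t=\tau(s)$ and $\gamma=t^{d/2}/5$. Since $t\ge\tau(0)$, we have $s\ge Cd^2\log(e/t)/t$. Using independent Gaussian noise, split an observation at SNR $5s$ into observations that are independent given $\bx$. We take one observation $\bz_1$ at SNR $4s$, one observation $\bz_2$ at SNR $s/2$, and $d$ observations at SNR $s/(2d)$.

Run $\textsc{Cover}(\pi_{s,\bz},\gamma)$ for $\lceil C\gamma^{-4}\rceil$ vectors $\bz=\bz_1/2+\sqrt3\,\bg/2$, each with a fresh $\bg$. By Lemmas~\ref{lem:cover} and~\ref{lem:reverse}, some run covers $\bx\sim\pi$ with probability at least $0.4$. Apply parts (i) and (ii) of \textsc{Round} with $\ell=1$ to every tensor, using the rescaled low-SNR observations as batch tensors. Their noise variance $\sigma^2=2d/s$ satisfies $d\sigma^2/\theta\le10^{-7}$ with $\theta=t/160$, so the proof of \eqref{eq:Bflat} applies unchanged.

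After normalizing the vectors $B$ and including both signs, we obtain a list $W$ with $\log|W|\le Cd\log(e/t)$ and $\E\max_{\bw\in W}\bw^T\bx\ge c\sqrt t$. Let $\hat\bw$ maximize $\bw^T\bz_2$ over $W$. The Gaussian maximal inequality gives
\[
\E[\hat\bw^T\bx]\ge c\sqrt t-C\sqrt{\log|W|/s}\ge c\sqrt t/2 .
\]
The unit vector $\hat\bw$ is a randomized function of an observation at SNR $5s$, so $\E[\hat\bw^T\bx]\le\sqrt{q(5s)}$. Hence $\tau(s)\le Cq(5s)$. \qed

\end{document}
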